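\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\mes}{mes}
\DeclareMathOperator{\tr}{tr}

\title{\bf Besicovitch sets and the best worst-case rate of sum-of-squares majorants for area approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment-sum-of-squares hierarchy bounds the volume of a compact basic semialgebraic set $K\subset\R^n$ by integrating a certified majorant of its indicator function. We ask how accurate this bound can be when the squares come from an arbitrary space of dimension $N$, chosen independently of $K$. For $n=2$ and each fixed $k\ge4$, the best worst-case error over descriptions of total degree at most $k$ is of exact order $(N\log N)^{-1/2}$. The usual hierarchy gives $N^{-1/2}$ and is therefore not optimal. The optimal order is attained by Chebyshev polynomials whose indices lie near a Besicovitch set. The lower bound also allows non-polynomial bases, but it does not cover Stokes constraints. For $n\ge3$ the best error lies between constant multiples of $N^{-2/(n+1)}$ and $N^{-1/n}(\log N)^{-1+1/n}$, and optimality of the exponent $1/n$ would imply the Minkowski form of the Kakeya conjecture in $\R^n$.
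\end{abstract}

\section{Introduction}

Henrion, Lasserre and Savorgnan \cite{hls09} introduced a hierarchy of semidefinite programs whose values decrease to the volume of a semialgebraic set. Korda and Henrion \cite{kh16} proved that the error at degree $d$ is $O(1/\log\log d)$, assuming that optimal polynomial majorants stay bounded. They closed with two practical observations: the Chebyshev basis makes high degrees accessible, and the size of the programs, a power of $d$ that grows with the dimension, limits computation. In this note we measure the error against the size and ask how far it can be reduced by choosing the basis freely.

We begin with the hierarchy. Let $n\ge2$, let $B_n$ be the unit ball of the Euclidean norm $|\cdot|$, and let $K\subset X\subset B_n$ be of the form
\[
K=\{x: g_i^K(x)\ge0,\ 1\le i\le n_K\},\qquad X=\{x: g_i^X(x)\ge0,\ 1\le i\le n_X\}
\]
with nonconstant polynomials $g_i^K,g_i^X$. Put $g_0^K=g_0^X=1$. The following assumption is in force throughout.

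\begin{assumption}
The set $X$ has nonempty interior, and $1-|x|^2$ appears in both descriptions.
\end{assumption}

We fix $X$ and write $\mathcal K_k$ for the family of sets $K\subset X$, with their descriptions, of total degree $\sum_i\deg g_i^K\le k$. The cone $Q_d(K)$ consists of the sums $\sum_i g_i^K\sigma_i$ in which each $\sigma_i$ is a sum of squares and $\deg(g_i^K\sigma_i)\le2\lfloor d/2\rfloor$. The bound studied in \cite{kh16} is
\[
v_d^\star(K):=\inf\Big\{\int_Xp\ :\ p\in Q_d(X),\ p-1\in Q_d(K)\Big\}.
\]
Its Gram matrices have order proportional to $d^n$.

Now let $W\subset\R[x]$ be any finite-dimensional space. Define $Q_W(K)$ in the same way, with the degree bound replaced by the requirement that each $\sigma_i$ be a sum of squares of elements of $W$. Then
\[
v_W(K):=\inf\Big\{\int_Xp\ :\ p\in Q_W(X),\ p-1\in Q_W(K)\Big\}
\]
is a semidefinite program with matrices of order $\dim W$. Every feasible $p$ majorizes the indicator function $I_K$ on $X$, so $v_W(K)\ge\vol K$. The best worst-case error at size $N$ is
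\[
e_k(N):=\inf_{\dim W\le N}\ \sup_{K\in\mathcal K_k}\big(v_W(K)-\vol K\big).
\]

Previous work improves the rate in terms of the degree. Schlosser, Tacchi and Lazarev \cite{stl24} obtained $O(d^{-1/(6n\ell)})$, where $\ell$ is a \L ojasiewicz exponent, and a better power with Stokes constraints \cite{tlh20}. For sublevel sets of positive quasi-homogeneous polynomials, Henrion and Lasserre \cite{hl26} used Stokes identities to obtain $O(1/d)$ and exponential rates. The optimal degree bounds announced in \cite{opt26} concern certificates for a fixed polynomial. The smaller programs of \cite{twlh19} require a sparse description of $K$. For constraint satisfaction problems, sums of squares are optimal among semidefinite relaxations of polynomial size \cite{lrs15}. For the volume problem we know of no earlier lower bound valid for all bases.

Our goal is to prove that in the plane, for every $k\ge4$,
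\[
e_k(N)\asymp\frac1{\sqrt{N\log N}},
\]
whereas the usual hierarchy has worst-case error of order $1/\sqrt N$. The construction works in every dimension $n\ge2$. Among the Chebyshev polynomials of degree at most $d$, a fraction $O((\log d)^{1-n})$ suffices to certify an error $O(1/d)$ for all $K\in\mathcal K_k$. For $n\ge3$ our upper and lower bounds do not match, and we relate the gap to the Kakeya problem.

Several ideas are borrowed. Translating the frequencies of each square separately, so that their union is small, is due to Fawzi, Saunderson and Parrilo \cite{fsp16} on finite abelian groups. Combining wave packets with Besicovitch sets goes back to Fefferman \cite{f71}. The model for the lower bound is that of semidefinite factorizations \cite{gpt13}, and our planar estimate is a matrix analogue of C\'ordoba's $L^2$ argument \cite{c77}.

\section{Convergence rate}

The letters $c,C$ denote positive constants that may change from line to line.

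\subsection{A lower bound for arbitrary bases}

A \emph{scheme of size $N$} is a Borel map $A$ from $X$ to the real positive semidefinite $N\times N$ matrices with $\int_X\tr A<\infty$. For compact $K\subset X$ let
\[
v_A(K):=\inf\Big\{\int_Xp\ :\ p(x)=\tr(ZA(x)),\ Z\succeq0,\ p\ge1\text{ on }K\Big\}.
\]
No certificate of $p\ge1$ is required here. If the vector $w$ lists a basis of $W$, the matrix with diagonal blocks $g_i^Xww^\top$ is a scheme of size $(n_X+1)\dim W$, and $v_W\ge v_A$. Preorderings, rational functions and splines fit this model in the same way.

Fix a closed ball $Y$ whose concentric double lies in $X$. We consider the hyperplanes $H=\{x:\omega\cdot x=t\}$, $|\omega|=1$, that meet $Y$, with the measure $dH=d\omega\,dt$. We write $H_Y:=H\cap Y$ and denote its $(n-1)$-dimensional measure by $|H_Y|$. Set
\[
\varphi_2(N):=(N\log N)^{-1/2},\qquad \varphi_n(N):=N^{-2/(n+1)}\quad(n\ge3).
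\]

\begin{theorem}\label{thm:lower}
For each $\delta>0$ there is $c=c(n,Y,\delta)>0$ with the following property. Let $A$ be a scheme of size at most $N$, where $N\ge2$. For all $H$ outside a set of measure at most $\delta$, every compact $K$ with $H_Y\subset K\subset X$ satisfies
\[
v_A(K)-\vol K\ge c\,\varphi_n(N)-\vol(K\cap Y).
\]
If $A$ is block diagonal with blocks of order at most $N_0$, the same holds with $N_0^{-1}N^{-1/n}$ in place of $\varphi_n(N)$.
\end{theorem}

\begin{proof}
Let $V=\int_YA$. For almost every $x\in Y$, the matrix $A(x)$ vanishes on $\ker V$. We restrict to the range of $V$ and replace $A$ and $Z$ by $V^{-1/2}AV^{-1/2}$ and $V^{1/2}ZV^{1/2}$. This preserves any block structure. On $Y$ it changes $p$ only on a null set independent of $Z$, and almost every $H$ meets this set in measure zero. So we may assume that $\int_YA=I$, an identity matrix of order at most $N$. For feasible $p$ we then have
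\[
\int_X(p-I_K)\ge\int_Y(p-I_K)=\tr Z-\vol(K\cap Y).
\]
It remains to bound $\tr Z$ from below, given that $p\ge1$ almost everywhere on $H_Y$. After discarding hyperplanes of total measure at most $\delta/3$, we may assume $|H_Y|\ge c$ and $\int_{H_Y}\tr A<\infty$.

\emph{The plane.} We use the Frobenius inner product and norm. For almost every $x\in H_Y$, the matrix $U(x)=A(x)^{1/2}Z^{1/2}/\sqrt{p(x)}$ has norm one, and
\[
|H_Y|\le\int_{H_Y}\sqrt p=\Big\langle\int_{H_Y}A^{1/2}U,\ Z^{1/2}\Big\rangle .
\]
Put $\kappa(x,y):=\|A(x)^{1/2}A(y)^{1/2}\|_F=(\tr A(x)A(y))^{1/2}$. Then
\[
|\langle A(x)^{1/2}U(x),A(y)^{1/2}U(y)\rangle|\le\kappa(x,y),
\]
so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:phi}
|H_Y|^2\le\Phi(H)\tr Z,\qquad \Phi(H):=\iint_{H_Y\times H_Y}\kappa .
\end{equation}
The function $\Phi$ does not depend on $Z$ or $K$. Writing $y-x$ in polar coordinates, we obtain
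\[
\int\Phi(H)\,dH=2\iint_{Y\times Y}\frac{\kappa(x,y)}{|x-y|}\,dx\,dy .
\]
Since $2\kappa(x,y)\le\tr A(x)+\tr A(y)$, the region $|x-y|\le1/N$ contributes at most $(C/N)\int_Y\tr A\le C$. Since $\iint\kappa^2=\tr I\le N$, the Cauchy--Schwarz inequality bounds the remaining contribution by $C\sqrt{N\log N}$. By Markov's inequality, $\Phi(H)\le C\sqrt{N\log N}$ outside a set of measure $\delta/3$. Now apply (\ref{eq:phi}).

\emph{Dimension $n\ge3$.} Let $Y'=\{x\in Y:\tr A(x)\le\tau N\}$, so that $\vol(Y\setminus Y')\le1/\tau$. For a large constant $\tau$, Fubini's theorem and Markov's inequality give $|H\cap Y'|\ge c$ outside a further set of measure $\delta/3$. Let $F=A$ on $Y'$ and $F=0$ elsewhere. Then $\int\|F\|_F^2\le\tau N^2$.

The Fourier transform in $t$ of $\int_HF$ is $u\mapsto\widehat F(u\omega)$. We split it at $|u|=\lambda:=N^{2/(n+1)}$. The low-frequency part of $\int_HF$ is
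\[
\int F(x)\frac{\sin\lambda(t-\omega\cdot x)}{\pi(t-\omega\cdot x)}\,dx\preceq\frac\lambda\pi I .
\]
By Plancherel's theorem and polar coordinates, the squared Frobenius norm of the high-frequency part has $dH$-integral at most $C\lambda^{1-n}N^2=C\lambda^2$. Hence $\int_HF\preceq C\lambda I$ outside a set of measure $\delta/3$. For the remaining $H$,
\[
c\le\int_{H\cap Y'}p=\tr\Big(Z\int_HF\Big)\le C\lambda\tr Z .
\]

\emph{Bounded blocks.} Let $a_j(x)$ and $z_j$ be the traces of the diagonal blocks of $A(x)$ and $Z$. Then $p\le\sum_jz_ja_j$ and $\int_Ya_j\le N_0$. With $\gamma=n/(n+1)$, subadditivity of $u\mapsto u^\gamma$ and H\"older's inequality give
\[
|H_Y|\le\sum_jz_j^\gamma\int_{H_Y}a_j^\gamma\le(\tr Z)^\gamma\,\Psi(H)^{1/(n+1)},\quad
\Psi(H):=\sum_j\Big(\int_{H_Y}a_j^\gamma\Big)^{n+1}.
\]
The Oberlin--Stein inequality \cite{os82} states that
\[
\int\Big(\int_Hf\Big)^{n+1}dH\le C\Big(\int_{\R^n} f^{(n+1)/n}\Big)^n\qquad\text{for all measurable }f\ge0 .
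\]
Thus $\int\Psi\,dH\le CNN_0^n$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Certificates with frequencies in tubes}

In this subsection and the next, constants depend only on $n$ and $k$. The idea is that, on most small cubes, all the constraints vary essentially in one common direction. A certificate needs high resolution in that direction only, so each of its squares has frequencies in a thin tube.

Let $\T=\R/2\pi\mathbb Z$. Integrals over $\T$ and $\T^n$ are taken with respect to normalized Lebesgue measure, denoted by $\mes$. Let $\mathcal T_k$ be the space of real trigonometric polynomials with frequencies in $[-k,k]^n$. Put $s:=2nk$ and, for $\lambda\ge1$,
\[
\|f\|_{a,\lambda}:=\max_{\alpha_1+\dots+\alpha_n\le s}\lambda^{-(\alpha_1+\dots+\alpha_n)}|\partial^\alpha f(a)| .
\]
By Vandermonde's determinant, the numbers $\partial^\alpha f(a)$ with $\alpha\in\{0,\dots,2k\}^n$ determine $f\in\mathcal T_k$. Equivalence of norms and translation invariance therefore give, for derivatives of order at most $s$,
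\begin{equation}\label{eq:norm}
\|\partial^\alpha f\|_\infty\le C\|f\|_{a,1}\le C\lambda^s\|f\|_{a,\lambda}.
\end{equation}
Taylor's formula, with the derivatives of order $s$ in the remainder, then gives
\begin{equation}\label{eq:growth}
\|f\|_{b,\lambda}\le C(1+\lambda|b-a|)^s\|f\|_{a,\lambda}\qquad(a,b\in\R^n).
\end{equation}

The first estimate below is classical. In the second, $\wedge$ denotes the vector of $2\times2$ minors.

\begin{lemma}\label{lem:level}
For all $f,g\in\mathcal T_k$ and $\tau\ge2$,
\[
\mes\{|\nabla f|>\tau|f|\}\le\frac C\tau,\qquad
\mes\{|\nabla f\wedge\nabla g|>\tau|fg|\}\le\frac{C\log^2\tau}\tau .
\]
\end{lemma}

\begin{proof}
In one variable, factoring a nonzero $f$ gives $|f'/f|\le k+\sum_l|e^{i\theta}-z_l|^{-1}$ with at most $2k$ roots $z_l$. Each set $\{|e^{i\theta}-z_l|\le u\}$ has measure at most $Cu$. Applying this in each coordinate and using Fubini's theorem proves the first estimate.

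For the second, we treat each minor separately and freeze the other variables. So let $n=2$ and $\|f\|_\infty=\|g\|_\infty=1$. Apply the first estimate to all derivatives of $f$ and $g$ of order less than $s$. Outside a set of measure $C/\tau$ we get $\|f\|_{a,\tau}=|f(a)|$, hence $|f(a)|\ge c\tau^{-s}$ by (\ref{eq:norm}), and likewise for $g$.

Let $\mathcal U$ be the set of remaining points at which $|\nabla f\wedge\nabla g|>\tau|fg|$. On $\mathcal U$, the map $(\log|f|,\log|g|)$ has Jacobian larger than $\tau$ in absolute value, and its values lie in a square of side $C\log\tau$. A preimage in $\mathcal U$ of $(u,v)$ is a nondegenerate solution of $f=\pm e^u$, $g=\pm e^v$. In the variables $e^{i\theta_1},e^{i\theta_2}$ these become polynomial equations of degree at most $4k$. By B\'ezout's theorem there are at most $64k^2$ such preimages. The area formula gives $\tau\mes\mathcal U\le C\log^2\tau$.
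\end{proof}

For an integer $L\ge2$ we set
\[
M:=L^{4s+4},\qquad D:=LM .
\]
A \emph{tube} is the set of points of $\R^n$ within distance $C_0M$ of a segment of length $C_0D$. The constant $C_0=C_0(n,k)$ is fixed in the next proof.

\begin{theorem}\label{thm:torus}
Let $G_1,\dots,G_m\in\mathcal T_k$ with $1\le m\le k$ and $\|G_i\|_\infty=1$, and let $\widetilde K=\{G_1\ge0,\dots,G_m\ge0\}\subset\T^n$. There are $P,S_0,\dots,S_m$, all bounded by $CD^{2s}$, such that
\[
P-1=S_0+\sum_{i=1}^mG_iS_i,\qquad\int_{\T^n}(P-I_{\widetilde K})\le\frac CD .
\]
Each of them is a finite sum of terms $|q|^2$, where $q$ is a complex trigonometric polynomial with frequencies in a tube that may depend on $q$.
\end{theorem}

\begin{proof}
\emph{Step 1: a local scale.} Let $\mathcal F$ consist of the derivatives of the $G_i$ of orders $0,\dots,s$ that are not identically zero. Put
\[
u_f:=\nabla f/f,\qquad\rho:=1+\max_{f\in\mathcal F}|u_f|,
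\]
with $\rho=\infty$ on the null set where some $f\in\mathcal F$ vanishes. Let $G$ be any of the $G_i$. If $\rho=\rho(b)$ is finite, then $\|G\|_{b,\rho}=|G(b)|$. So (\ref{eq:growth}) and the mean value theorem give
\begin{equation}\label{eq:iso}
|G(b+h)/G(b)-1|\le C\rho|h|(1+\rho|h|)^s\qquad(h\in\R^n).
\end{equation}
Define
\[
\varepsilon:=\begin{cases}\rho/M&\text{if }\rho\le M/L,\\ \rho/D+1/L&\text{if }M/L<\rho\le D,\\ 1&\text{if }\rho>D.\end{cases}
\]
By Lemma~\ref{lem:level}, $\mes\{\rho>\tau\}\le C/\tau$ for all $\tau>0$, and hence $\int_{\rho\le\tau}\rho^2\le C\tau$. Therefore
\begin{equation}\label{eq:eps}
\int_{\T^n}\varepsilon^2\le C\Big(\frac{M/L}{M^2}+\frac D{D^2}+\frac{L/M}{L^2}+\frac1D\Big)\le\frac CD .
\end{equation}

\emph{Step 2: a local direction.} Call $a\in\T^n$ \emph{regular} if $\rho(a)<\infty$ and $|u_f(a)\wedge u_g(a)|\le M^{3/2}$ for all $f,g\in\mathcal F$. By Lemma~\ref{lem:level} and $D\le M^{5/4}$, the other points have measure at most $CM^{-3/2}\log^2M\le C/D$.

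For regular $a$, let $u$ be the first longest vector among the $u_f(a)$, in a fixed ordering of $\mathcal F$, and put $\omega=\omega(a):=u/|u|$. If $u=0$ or $a$ is not regular, let $\omega$ be the first coordinate vector. For regular $a$, the component $u_f^\perp$ of $u_f(a)$ orthogonal to $\omega$ satisfies
\[
|u_f^\perp|^2\le|u_f^\perp|\,|u|=|u_f(a)\wedge u|\le M^{3/2}.
\]
As this holds for all $f\in\mathcal F$, we obtain
\begin{equation}\label{eq:flat}
\|v\cdot\nabla G\|_{a,M}\le M^{3/4}|v|\,\|G\|_{a,M}\qquad\text{for all }v\perp\omega .
\end{equation}
Let $\nu=\nu(a)\in\mathbb Z^n$ be obtained by rounding down the coordinates of $L\omega$. For given $a$ and $t\in[-\pi,\pi]$, write
\[
\Xi(z):=1+M|z|+M|\nu\cdot z-t| .
\]

\emph{Step 3: variation of the constraints.} We claim that if $a$ is regular, $b=a+y$ and $\rho=\rho(b)\le D$, then for all $z\in\R^n$,
\begin{equation}\label{eq:aniso}
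|G(a+z)/G(b)-1|\le C\varepsilon(b)\,\Theta^{2s+1},\qquad\Theta:=\Xi(y)\Xi(z).
\end{equation}
Note that $\Theta\ge M|z-y|+M|\nu\cdot(z-y)|$. If $\rho\le M/L$, the claim follows from (\ref{eq:iso}) with $h=z-y$.

Otherwise write $z-y=h+v$ with $h$ parallel and $v$ orthogonal to $\omega$. Then $M|v|\le\Theta$. Since $|\nu-L\omega|\le\sqrt n$, we also have $D|h|\le\sqrt n\,\Theta$. By (\ref{eq:iso}),
\[
|G(b+h)-G(b)|\le C(\rho/D)\,\Theta^{s+1}|G(b)| .
\]
The segment from $b+h$ to $b+h+v=a+z$ stays within $2\Theta/M$ of $a$. Using (\ref{eq:growth}), then (\ref{eq:flat}), then (\ref{eq:growth}) again, we get
\begin{align*}
|G(a+z)-G(b+h)|&\le C\Theta^s\|v\cdot\nabla G\|_{a,M}\le CM^{-1/4}\Theta^{s+1}\|G\|_{a,M}\\
&\le CM^{-1/4}\Theta^{2s+1}\|G\|_{b,M}.
\end{align*}
Since $\rho\le LM$, we have $\|G\|_{b,M}\le L^s|G(b)|$. As $M^{-1/4}L^s=1/L$, this proves (\ref{eq:aniso}).

\emph{Step 4: a partition of unity.} Let $l=4s+2$ and $r=2l+n+2$. Let $J(u)$ be the Jackson kernel, that is, the multiple of $|\sum_{j=0}^{M-1}e^{iju}|^{2r}$ with mean one. It satisfies $J(u)\le CM(1+M|u|)^{-2r}$ for $|u|\le3\pi/2$. For $a\in\T^n$ and $t\in\T$ put
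\[
w_{a,t}(\theta):=J\big(\nu(a)\cdot(\theta-a)-t\big)\prod_{j=1}^nJ(\theta_j-a_j).
\]
Integrating first in $t$, we find
\begin{equation}\label{eq:unity}
\iint w_{a,t}(\theta)\,dt\,da=1\ \text{ for all }\theta,\qquad \iint w_{a,t}(\theta)\,dt\,d\theta=1\ \text{ for all }a .
\end{equation}
For $t\in[-\pi,\pi]$ and $z\in\Omega:=[-\pi,\pi]^n$ we have
\begin{equation}\label{eq:decay}
w_{a,t}(a+z)\le CM^{n+1}\Xi(z)^{-r}.
\end{equation}
This is immediate if $|\nu\cdot z-t|\le3\pi/2$. Otherwise $|z|\ge c/L$, so that $\Xi(z)\le CD\le C(M/L)^2\le C(M|z|)^2$. In that case (\ref{eq:decay}) follows from $w_{a,t}(a+z)\le CM^{n+1}(1+M|z|)^{-2r}$.

\emph{Step 5: local least squares.} By (\ref{eq:norm}) there is a constant $C_1$ such that $|G_i(b)|^{-1}\le C_1D^s$ whenever $\rho(b)\le D$. Define
\[
\beta_i(a,t):=\min_{|\gamma|\le C_1D^s}\int_{\T^n}w_{a,t}\,(1-\gamma G_i)^2\,d\theta .
\]
The objective is a strictly convex quadratic in $\gamma$. Its minimizer $\gamma_i(a,t)$ is therefore unique and measurable.

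Let $a$ be regular and $y\in\Omega$. We test with $\gamma=1/G_i(a+y)$ if $\rho(a+y)\le D$, and with $\gamma=0$ otherwise. By (\ref{eq:aniso}) and (\ref{eq:decay}),
\[
\beta_i(a,t)\le CM^{n+1}\varepsilon(a+y)^2\,\Xi(y)^l\int_\Omega\Xi(z)^{l-r}dz .
\]
Multiply by $\Xi(y)^{l-r}$, integrate over $y\in\Omega$, and cancel the common factor $\int_\Omega\Xi^{l-r}$. This gives
\[
\beta_i(a,t)\le CM^{n+1}\int_\Omega\varepsilon(a+y)^2\,\Xi(y)^{-n-2}dy .
\]
Integration in $t$ removes the dependence on $\nu$:
\[
\int\beta_i(a,t)\,dt\le CM^n\int_\Omega\varepsilon(a+y)^2(1+M|y|)^{-n-1}dy .
\]
By (\ref{eq:eps}), the right-hand side has integral at most $C/D$ in $a$. If $a$ is not regular, the choice $\gamma=0$ and (\ref{eq:unity}) give $\int\beta_i\,dt\le1$. Together with Step 2, this shows that
\begin{equation}\label{eq:beta}
\iint\beta_i(a,t)\,dt\,da\le C/D .
\end{equation}

\emph{Step 6: the certificate.} If some $\gamma_j(a,t)$ is negative, let $i=i(a,t)$ be the first such index and put $\gamma=\gamma_i(a,t)$. Otherwise put $i=1$ and $\gamma=0$. With all integrals taken over $(a,t)$, set
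\[
P=\iint w_{a,t}(1-\gamma G_i)^2,\qquad S_0=\iint w_{a,t}\,\gamma^2G_i^2,\qquad S_j=\iint_{i(a,t)=j}2|\gamma|\,w_{a,t}.
\]
The required identity and the bound $CD^{2s}$ follow from (\ref{eq:unity}) and $-C_1D^s\le\gamma\le0$. Next, for each $(a,t)$,
\[
\int_{\T^n}w_{a,t}\big((1-\gamma G_i)^2-I_{\widetilde K}\big)\,d\theta\le\sum_{j=1}^m\beta_j(a,t).
\]
This is clear if $\gamma<0$. If $\gamma=0$, then all $\gamma_j\ge0$, so $(1-\gamma_jG_j)^2\ge1$ wherever $G_j<0$. Hence $1-I_{\widetilde K}\le\sum_j(1-\gamma_jG_j)^2$, and the inequality holds again. The error bound now follows from (\ref{eq:beta}).

Finally, each integrand is the squared modulus of a trigonometric polynomial with frequencies in $[-k,rM+k]^n+[0,rM]\,\nu(a)$. This set lies in a tube if $C_0$ is large enough. Group the integrands by the finitely many values of $\nu(a)$. Each group integrates to a positive semidefinite Hermitian Gram matrix indexed by its frequency set. Diagonalizing these matrices gives finite sums of the stated form.
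\end{proof}

\subsection{Packing the tubes}

A \emph{Besicovitch set} is a compact set $E\subset\R^n$ that contains a unit segment in every direction. We write $E(t)$ for the set of points within distance $t$ of $E$. The next estimate is known: see \cite{k99} for $n=2$ and \cite{fs26,a26} for all $n$. For completeness we derive it from the planar construction in \cite{k99}.

\begin{lemma}\label{lem:bes}
For every $L\ge2$ there is a Besicovitch set $E$ of diameter at most $C$ with $\vol E(1/L)\le C(\log L)^{1-n}$.
\end{lemma}

\begin{proof}
Let $m=\lfloor\log_2L\rfloor$. For $u\in[0,1]$ with binary digits $b_j$, put
\[
f_u(t)=tu-\sum_{j\le m}\frac jm\,b_j2^{-j}=\sum_{j\le m}\Big(t-\frac jm\Big)b_j2^{-j}+O(2^{-m}),\qquad0\le t\le\tfrac12 .
\]
Fix $t$ and let $l=\lfloor tm\rfloor\le m/2$. The terms with $j>l$ in the last sum total at most $2^{1-l}/m$ in absolute value. So the values $f_u(t)$ lie in $2^l$ intervals of length $C(2^{-l}/m+2^{-m})$. Even after each interval is enlarged by $C2^{-m}$, their total length is at most $C/m$.

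Let $F$ be the closure of the set of points $(t,f_{u_2}(t),\dots,f_{u_n}(t))$ with $t\in[0,\frac12]$ and $u_j\in[0,1]$. The $f_u$ are $1$-Lipschitz and $1/L\le2^{-m}$. Hence every section of $F(1/L)$ with fixed first coordinate has measure at most $(C/m)^{n-1}$. Take for $E$ the union of the images of $2F$ under all signed permutations of the coordinates.
\end{proof}

Let $T_j$ be the Chebyshev polynomials of the first kind. For finite $\Lambda\subset\mathbb N^n$ define
\[
W_\Lambda:=\mathrm{span}\{T_{\alpha_1}(x_1/2)\cdots T_{\alpha_n}(x_n/2):\alpha\in\Lambda\}.
\]
Multiplying $q$ by $e^{i\xi\cdot\theta}$ translates its frequencies and leaves $|q|^2$ unchanged. This lets us move all the tubes into one Besicovitch set.

\begin{theorem}\label{thm:pack}
For every Besicovitch set $E$ and every integer $L\ge2$ there is $\Lambda\subset\mathbb N^n$, depending only on $E,L,k$, such that
\[
\#\Lambda\le CD^n\vol E(1/L)\qquad\text{and}\qquad v_{W_\Lambda}(K)-\vol K\le C/D\ \text{ for all }K\in\mathcal K_k .
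\]
The elements of $W_\Lambda$ have degree at most $CD\,\mathrm{diam}\,E$, and the certificate on $X$ uses only the ball constraint.
\end{theorem}

\begin{proof}
\emph{The index set.} Translate $E$ so that $0\in E$. For $u\ge1$, let $\Lambda(u)$ consist of the vectors $(|\xi_1|,\dots,|\xi_n|)$, where $\xi\in\mathbb Z^n$ is within distance $uM$ of the dilate $C_0DE$. Write $W(u)=W_{\Lambda(u)}$. Then $1\in W(u)$. Since $2T_iT_j=T_{i+j}+T_{|i-j|}$, multiplication by a polynomial of degree at most $u'M$ maps $W(u)$ into $W(u+u')$.

We shall take $\Lambda=\Lambda(C)$ for a large constant $C$. The degree bound is then clear. Counting lattice points by unit cubes gives
\[
\#\Lambda\le CD^n\vol E(C/L)\le CD^n\vol E(1/L),
\]
because a ball of radius $C/L$ is covered by boundedly many balls of radius $1/L$.

\emph{Passing to polynomials.} Put $x_j=2\cos\theta_j$. Scale $g_i=g_i^K$ by a positive number so that $G_i(\theta):=g_i(x)$ has supremum norm one, and apply Theorem~\ref{thm:torus}. Multiply each $q$ by a suitable $e^{i\xi\cdot\theta}$, $\xi\in\mathbb Z^n$, so that its frequencies lie within $C_0M+\sqrt n$ of $C_0DE$.

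Now average $P$ and the $S_i$ over the sign changes $\theta_j\mapsto\pm\theta_j$. The results are polynomials $\bar P,\bar S_i$ in $x$ with $\bar P-1=\sum_{i\ge0}g_i\bar S_i$. We have $\bar P\ge I_K$ on $[-2,2]^n$, and the Jacobian of $\theta\mapsto x$ is at most $2^n$ in absolute value. Hence
\begin{equation}\label{eq:Pbar}
\int_X(\bar P-I_K)\le C/D .
\end{equation}

For $I\subset\{1,\dots,n\}$, let $q_I$ be the part of $q$ that is odd in $\theta_j$ for $j\in I$ and even in the other variables. The average of $|q|^2$ over the sign changes is $\sum_I|q_I|^2$. By the product-to-sum formula, the real and imaginary parts of $q_I\prod_{j\in I}\sin\theta_j$ belong to $W(C)$. Put $h_I=\prod_{j\in I}(1-x_j^2/4)$ and $h=h_{\{1,\dots,n\}}$. Since $\sin^2\theta_j=1-x_j^2/4$, we obtain
\[
h\bar P=\sum_Ih_I\sigma_I,\qquad h\bar S_i=\sum_Ih_I\sigma_{i,I},
\]
where $\sigma_I,\sigma_{i,I}$ are sums of squares of elements of $W(C)$. On $B_n$ they are at most $CD^{2s}$, because $(3/4)^n\le h_I\le1$ there.

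\emph{Removing the factors $h_I$.} Let $\|f\|_1$ be the sum of the absolute values of the monomial coefficients of $f$. This norm is submultiplicative, and $\|g_i\|_1\le C$. We use a standard fact: if $\|f\|_1\le\eta$, then $\eta+f=\sigma+(1-|x|^2)\sigma'$, where $\sigma,\sigma'$ are sums of squares of polynomials of degree at most $\deg f$. Indeed,
\[
2(1\pm x^\alpha)=(1\pm x^\alpha)^2+(1-x^{2\alpha}),\qquad 1-x_j^2=1-|x|^2+\sum_{l\ne j}x_l^2,
\]
and $1-x^{2\alpha}$ telescopes into terms of the form $x^{2\beta}(1-x_j^2)$.

Let $R$ and $R_I$ be the Taylor series of $h^{-1/2}$ and $h_I^{1/2}$, truncated at degree $M$ in each variable. The coefficient of $t^j$ in $(1-t^2/4)^{\pm1/2}$ is at most $2^{-j}$ in absolute value. So, with $\eta=C2^{-M}$,
\[
\|hR^2-1\|_1\le\eta,\qquad\|g_i(h_I-R_I^2)\|_1\le\eta\quad(i\ge0).
\]
We write $g_ih_I+\eta=g_iR_I^2+\big(\eta+g_i(h_I-R_I^2)\big)$. By the fact above, this polynomial and $hR^2-1+\eta$ have certificates on $K$ using squares of polynomials of degree at most $CM$. For $i=0$ only the ball constraint is needed. Define
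\[
p:=\eta+R^2\sum_I(h_I+\eta)\sigma_I+\eta R^2\sum_{i,I}\sigma_{i,I}.
\]
The identity for $\bar P-1$ gives
\[
p-1=(hR^2-1+\eta)+R^2\sum_{i,I}(g_ih_I+\eta)\sigma_{i,I}+\eta R^2\sum_I\sigma_I .
\]
Thus $p\in Q_{W_\Lambda}(X)$ and $p-1\in Q_{W_\Lambda}(K)$ once the constant in $\Lambda=\Lambda(C)$ is large enough. On $B_n$ we have $|p-\bar P|\le C2^{-M}D^{2s}\le C/D$, and (\ref{eq:Pbar}) completes the proof.
\end{proof}

\subsection{The main result}

We can now combine the two bounds.

\begin{theorem}\label{thm:main}
For $n\ge2$, $k\ge4$ and $N\ge2$,
\[
c\,\varphi_n(N)\le e_k(N)\le CN^{-1/n}(\log N)^{-1+1/n},
\]
where $c$ depends only on $X$ and its description, and $C$ only on $n$ and $k$. In particular, for $n=2$,
\[
\frac c{\sqrt{N\log N}}\le e_k(N)\le\frac C{\sqrt{N\log N}} .
\]
The lower bound already holds for the supremum over ellipsoids. The upper bound is attained by a space $W_\Lambda$ that depends only on $n$ and $N$.
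\end{theorem}

\begin{proof}
Given $W$, apply Theorem~\ref{thm:lower} to the associated scheme, whose size is at most $(n_X+1)N$. Take $\delta$ to be half the measure of the hyperplanes meeting $Y$, and choose a non-exceptional $H$ that meets the interior of $Y$. There are ellipsoids $K\subset X$ of arbitrarily small volume with equator $H_Y$. They belong to $\mathcal K_4$, which proves the lower bound.

For the upper bound, Lemma~\ref{lem:bes} and Theorem~\ref{thm:pack} give error at most $C/D$ with
\[
\#\Lambda\le C_2D^n(\log L)^{1-n},\qquad D=L^{4s+5}.
\]
Take the largest integer $L\ge2$ for which this bound on $\#\Lambda$ is at most $N$. Maximality gives $\log L\ge c\log N$ and $D^n\ge cN(\log N)^{n-1}$, as required. If there is no such $L$, then $N$ is bounded in terms of $n$ and $k$, and we take $\Lambda=\{0\}$ and $p=1$.

To remove the dependence of $\Lambda$ on $k$, perform this construction at size $\lfloor2^{-k}N\rfloor$ for every $k\ge4$ with $2^{-k}N\ge2$. The union of these sets and $\{0\}$ has at most $N$ elements, and only the constant $C$ changes.
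\end{proof}

The first corollary compares this with the usual hierarchy.

\begin{corollary}\label{cor:dense}
For all $K\in\mathcal K_k$ and $d\ge2$ we have $v_d^\star(K)-\vol K\le C/d$, with $C=C(n,k)$. This bound can be certified with at most $Cd^n(\log d)^{1-n}$ Chebyshev basis polynomials, the same for all $K\in\mathcal K_k$.

If $K$ is the subgraph of a continuous function near some point of $\partial K\cap\mathrm{int}\,X$, then $v_d^\star(K)-\vol K\ge c/d$, with $c=c(K,X)$. For such $K$, the usual hierarchy with matrices of order $N$ has error of exact order $N^{-1/n}$.
\end{corollary}

\begin{proof}
For the first part, use Lemma~\ref{lem:bes} and Theorem~\ref{thm:pack} with the largest $L$ such that $D\le cd$, for a small constant $c$. For bounded $d$ use $p=1$.

For the second, take the Gauss--Legendre rule on $[-1,1]$ with an odd number of nodes, either $d+1$ or $d+2$. It is symmetric, has positive weights, and is exact in degree $d$. Its weight at $0$ is at least $c/d$ \cite[Chapter~15]{sz75}. So any polynomial of degree at most $d$ that majorizes $I_{[-1,0]}$ on $[-1,1]$ has integral at least $1+c/(2d)$. Apply this on short vertical segments of a fixed length centered on the graph, and use Fubini's theorem.
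\end{proof}

The ellipsoids in Theorem~\ref{thm:main} depend on $N$. The planar rate cannot be improved by allowing constants that depend on $K$ either. Take $Y$ small enough that $X$ contains a closed ball $Y_0$ disjoint from $Y$, and put $K_H:=Y_0\cup H_Y$. If $Y_0=\{b_0\ge0\}$ and $Y=\{b\ge0\}$ with the usual quadratics, then $K_H$ is described by
\[
-b_0b\ge0,\qquad b_0\,(\omega\cdot x-t)^2\ge0,\qquad1-|x|^2\ge0 .
\]
So $K_H\in\mathcal K_{10}$, and it has nonempty interior, as required in \cite{kh16}.

\begin{corollary}\label{cor:fixed}
For every sequence of schemes $A_j$ of sizes $N_j\ge2$ and almost every $H$,
\[
\limsup_{j\to\infty}\frac{v_{A_j}(K_H)-\vol K_H}{\varphi_n(N_j)}>0 .
\]
\end{corollary}

\begin{proof}
We have $\vol(K_H\cap Y)=0$. Fix $\delta>0$. If the upper limit vanishes, then $H$ lies in the exceptional set of Theorem~\ref{thm:lower} for all large $j$. By Fatou's lemma such $H$ have measure at most $\delta$, and $\delta$ is arbitrary.
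\end{proof}

The last corollary shows what a matching exponent in higher dimensions would entail.

\begin{corollary}\label{cor:kakeya}
Suppose that $e_k(N)\ge N^{-1/n-o(1)}$ as $N\to\infty$, for some $X\subset\R^n$ and some $k$. Then every Besicovitch set in $\R^n$ has Minkowski dimension $n$.
\end{corollary}

\begin{proof}
If a Besicovitch set $E$ has lower Minkowski dimension less than $n$, there is $\gamma\in(0,1)$ with $\vol E(1/L)\le L^{-\gamma}$ for infinitely many integers $L$. Theorem~\ref{thm:pack} then gives $e_k(N)\le C/D$ with $N=\lfloor CD^{n-\gamma/(4s+5)}\rfloor$. For large $L$ this contradicts the hypothesis.
\end{proof}

\section{Concluding remarks}

In the plane, a free choice of basis improves the worst-case error of the hierarchy by a factor of order $\sqrt{\log N}$, and by no more. The proof needs neither the finite Gibbs assumption of \cite{kh16} nor a general effective Positivstellensatz. By the last part of Theorem~\ref{thm:lower}, the gain requires large semidefinite blocks: schemes with bounded blocks, such as those of linear programming, cannot beat $N^{-1/n}$ in the worst case.

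The results are asymptotic. Our constants are very large, and $N$ counts the order of the matrices rather than the number of moments, so we claim no practical speed-up. The lower bound concerns majorants of $I_K$ taken from a cone independent of $K$. It says nothing about Stokes constraints or about bases adapted to $K$. It also uses sets with a thin part, and we do not know the best rate for a fixed smooth set, such as a disc in general position.

For $n\ge3$ we have not determined the order of $e_k(N)$. The Kakeya conjecture was proved for $n=3$ in \cite{wz25}, and a proof for $n=4$ was announced in \cite{o26}. We do not know whether Corollary~\ref{cor:kakeya} has a converse that would turn such results into lower bounds for all schemes.

\end{document}
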